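# Can a CFLOBDD Change Its Hierarchy Without Being Decompressed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Context-Free-Language Ordered Binary Decision Diagram (CFLOBDD) represents a function by decomposing its ordered variables hierarchically. The decomposition can be specified by a grammar, and the choice of grammar can change the size of the diagram exponentially. However, CFLOBDDs are canonical only for a fixed grammar, and a diagram can have exponentially many variables, so even listing the variables is too expensive. In this paper, we show that two canonical CFLOBDDs with the same variable ordering, over arbitrary and unrelated grammars, can be tested for equality in deterministic polynomial time. We also show that a CFLOBDD can be converted to any other grammar for the same ordering in time polynomial in the input and the output. These results extend Plandowski's theorem on compressed strings to a class of double-exponentially compressed decision trees. The proof shows that when two hierarchies overlap at many offsets, the overlapping region is governed by finite automata. For Tree-automata Inspired Decision Diagrams (TIDDs), we obtain a polynomial-time equality test across grammars when the number of states per grammar symbol is bounded.

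## 1 Introduction

Symbolic methods depend on representations of Boolean functions that are both small and easy to compare. Binary Decision Diagrams (BDDs) [2] meet the second requirement by being canonical. CFLOBDDs [14] are also canonical, and add a form of procedure call. In the best case, a CFLOBDD of size $s$ has $2^{\Omega(s)}$ variables and stands for a decision tree of double-exponential size.

Sistla, Chaudhuri, and Reps [15] distinguish two ingredients of a CFLOBDD. Its *hierarchy* divides the variables into nested blocks. Its *linear structure* lets the procedure used for a block depend on the values read earlier. They remove the second ingredient to obtain TIDDs, and exhibit a function of $m^2$ variables whose CFLOBDD has size $O(m)$ and whose TIDD has size $\Omega(2^m)$.

That comparison uses the perfect binary hierarchy. Both [14] and [15] suggest letting the user choose another one, and the choice matters. With the same variable ordering and a different hierarchy, the function just mentioned has a CFLOBDD and a TIDD of size $O(\log m)$ (§6.1).

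Once the hierarchy can vary, a function no longer has one representation. We must be able to recognize that two diagrams denote the same function, and to move a function from one hierarchy to another. Recent algorithms solve these problems for related diagrams [1, 5], but they take time at least linear in the number of variables. For a CFLOBDD, that is exponential time. To our knowledge, the best bound previously available for the equality problem was PSPACE, which follows from work on non-linear tree grammars [3].

We prove the following results. In each of them, the variable ordering is fixed, and a hierarchy is a binary tree given by a grammar.

1. **Equality (Theorem 5.5).** Whether two canonical CFLOBDDs over different grammars represent the same function is decidable in deterministic polynomial time. There is no restriction on the number of exits or on the balance of the grammars.
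2. **Change of hierarchy (Theorem 5.6).** From a canonical CFLOBDD and a new grammar, the CFLOBDD over the new grammar can be computed in deterministic time polynomial in the input and the output.
3. **TIDDs (Corollary 5.7).** For TIDDs with at most $k$ states per grammar symbol, equality across grammars is decidable in time $k^{O(k)}$ times a polynomial. The same holds for non-canonical CFLOBDDs with at most $k$ exits per procedure.

For functions with one satisfying assignment, the first result is the polynomial-time equality test for grammar-compressed strings [7, 12, 13]. The product construction that underlies the usual CFLOBDD operations is of no help here: across two grammars, deciding whether two CFLOBDDs have a common satisfying assignment is NP-hard (§6.3).

**Organization.** §2 introduces views of a BDD and outlines the argument. §3 defines CFLOBDDs over a grammar and develops basic subroutines. §4 proves the periodicity theorem on which everything rests. §5 gives the algorithms, and §6 presents examples. §7 discusses related work, and §8 concludes.

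## 2 Background and Overview

### 2.1 Nodes and Views

Let $\Sigma=\{0,1\}$. Because the ordering is fixed, an assignment is a word. For $f:\Sigma^n\to D$, we write $|f|=n$. We assume that values in $D$ can be compared in polynomial time.

Two words $x,y\in\Sigma^t$ are equivalent if $f(xz)=f(yz)$ for all $z\in\Sigma^{n-t}$. The equivalence classes are the *nodes* of $f$ at *depth* $t$, and together they form *layer* $t$. The node at depth 0 is the root $r_f$. We write $vx$ for the node reached from $v$ by reading $x$. This graph is the quasi-reduced BDD of $f$. Our algorithms never construct it.

A *partition* of length $\ell$ is a surjection $g:\Sigma^\ell\to\{1,\dots,k\}$ whose values first occur in increasing order when $\Sigma^\ell$ is listed lexicographically. Its *exits* are $1,\dots,k$, which we identify with its nodes at depth $\ell$.

**Definition 2.1.** Let $v$ be a node of $f$ at depth $t$, and let $0\le\ell\le n-t$.

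- $R(v,\ell)$ is the list of distinct nodes $vx$ with $x\in\Sigma^\ell$, in order of first occurrence as $x$ increases lexicographically.
- The *view* $\langle v,\ell\rangle$ is the partition that maps $x$ to the position of $vx$ in $R(v,\ell)$. Its *window* is $[t,t+\ell]$.
- Suppose that $\ell=\ell_1+\ell_2$, and let $v_a$ be entry $a$ of $R(v,\ell_1)$. The *table* $T(v,\ell_1,\ell_2)$ is a list of lists. Its entry $[a][b]$ is the position in $R(v,\ell)$ of entry $b$ of $R(v_a,\ell_2)$.

**Lemma 2.2 (Locality).** *Let $g=\langle v,\ell\rangle$ and $|x|=|y|\le\ell$. Then $r_gx=r_gy$ if and only if $vx=vy$.*

*Proof.* By definition, $r_gx=r_gy$ means that $vxz=vyz$ for all $z\in\Sigma^{\ell-|x|}$. This holds if $vx=vy$. Conversely, it implies that every completion gives the same value of $f$ from $vx$ as from $vy$, so $vx=vy$. ∎

Thus the BDD of $\langle v,\ell\rangle$ is exactly the part of the BDD of $f$ that lies within $\ell$ steps of $v$. Lists, views, and tables inside this part are the same in both. In particular, a view determines all shorter views from the same node. We use these identifications freely.

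**Lemma 2.3 (Cutting).** *Let $v,v'$ be nodes, possibly of different functions, and let $\ell=\ell_1+\ell_2$. Then $\langle v,\ell\rangle=\langle v',\ell\rangle$ if and only if*

1. *$T(v,\ell_1,\ell_2)=T(v',\ell_1,\ell_2)$;*
2. *$\langle v,\ell_1\rangle=\langle v',\ell_1\rangle$; and*
3. *$\langle v_a,\ell_2\rangle=\langle v'_a,\ell_2\rangle$ for all corresponding entries $v_a,v'_a$ of $R(v,\ell_1)$ and $R(v',\ell_1)$.*

*Proof.* Necessity follows from Lemma 2.2. For sufficiency, let $|x|=\ell_1$, $a=\langle v,\ell_1\rangle(x)$, and $b=\langle v_a,\ell_2\rangle(y)$. Then $\langle v,\ell\rangle(xy)=T(v,\ell_1,\ell_2)[a][b]$, and likewise for $v'$. ∎

### 2.2 Comparing Two Hierarchies

We follow the outline of Plandowski's algorithm for strings [13]. It maintains claims that a piece of one object occurs in a piece of the other, and repeatedly splits large pieces into smaller ones. The same two pieces can meet at exponentially many offsets, as blocks of lengths $2^j$ and $3^j$ do. For strings, many overlaps force a period, and the theorem of Fine and Wilf [6] makes most of the claims redundant.

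Decision diagrams raise three further difficulties.

- A layer can have exponentially many nodes, so we cannot treat layers as letters. For example, palindromes of length $2m$ have a CFLOBDD of size $O(m)$ over a suitable hierarchy, but their middle layer has $2^m$ nodes.
- Two occurrences of a piece can lie on unrelated branches, in which case they force no period.
- Different branches can have different periods.

We arrange for every claim to describe an *entire* layer of some procedure, and for that layer to be small. When many such layers are close together, every path through them meets the same view twice. This repetition forces the part of the BDD below it to be the unrolling of a finite automaton. We then argue about periods separately in each such automaton.

## 3 CFLOBDDs over a Grammar

### 3.1 Basic Structure

A *grammar* is a finite acyclic set of rules with one rule for each symbol $X$. The rule is either $X\to\bullet$, which stands for one variable, or $X\to YZ$. The length $|X|$ is 1 in the first case and $|Y|+|Z|$ in the second. A grammar for $n$ variables has a start symbol of length $n$. The parse tree of that symbol is the hierarchy.

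**Definition 3.1.** A *grouping of type $X$* is a partition $g$ of length $|X|$. If $X\to\bullet$, it is stored explicitly. If $X\to YZ$, the entries $m_1,m_2,\dots$ of $R(r_g,|Y|)$ are its *middle vertices*, and $g$ is stored as

- a pointer to its *A-callee* $\langle r_g,|Y|\rangle$, of type $Y$;
- pointers to its *B-callees* $\langle m_a,|Z|\rangle$, of type $Z$; and
- its table $T(r_g,|Y|,|Z|)$.

A *library* is a set of groupings that is closed under callees, in which equal groupings of the same type are stored once. Its *size* is the number of groupings plus the number of table entries.

The *CFLOBDD* of $f$ over a grammar consists of the head grouping $\langle r_f,|f|\rangle$, whose type is the start symbol, the library generated by the head, and the list of values of $f$ at the head's exits.

For the grammar $X_0\to\bullet$, $X_{j+1}\to X_jX_j$, this is the CFLOBDD of [14]. The rows of a table are the return tuples. Each row is injective, exits are numbered by first occurrence, and distinct middle vertices differ in callee or in return tuple, as the structural invariants of [14] require. From now on, "CFLOBDD" means this canonical object.

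By Lemma 2.3, two groupings of the same type are equal exactly when their tables and callees are equal. Our problem is to compare groupings of different types.

Throughout §§3–5, $s\ge2$ is an upper bound on the size of the library. It bounds the number of groupings, and the numbers of exits and middle vertices of each. We consider only types that have a grouping in the library. A downward path in the parse tree of such a type repeats no symbol, so it has at most $s$ vertices. All lengths are therefore at most $2^s$. Depths and lengths are written in binary.

### 3.2 Computing with Nodes

Let $g$ have type $X\to YZ$. We describe a node of $g$ at depth $t$ by an *address*. The root and the exits are named directly. If $0<t<|Y|$, the address is an address in the A-callee. If $|Y|\le t<|X|$, it is a middle vertex $m_a$ together with an address in B-callee $a$. Addresses have polynomial length, and a node can have several addresses.

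Suppose that the window of a view $\langle v,\ell\rangle$, with $\ell\ge1$, lies inside a subtree of type $X'$ of the parse tree. Following an address of $v$ down to that subtree gives a grouping of type $X'$, and a node in it with the same view. We call this operation *descending*. If the window is the whole subtree, the view is the grouping found.

**Lemma 3.2.** *For nodes of a grouping, given by addresses:*

1. *equality of two nodes is decidable in time polynomial in $s$;*
2. *given $v$, $\ell$, and $K$, one can compute $R(v,\ell)$, or report that it has more than $K$ entries, in time polynomial in $s$ and $K$.*

*Proof.* *Part 1.* Let $v,v'$ be nodes at the same depth in groupings of the same type. Let $J(v,v')$ be the set of pairs of exits reached from them by a common word. This is the pair product of [14].

We first compute $J$ for all pairs of roots, bottom-up. The set for the A-callees gives the possible pairs of middle vertices. For each such pair, we map the set for the corresponding B-callees through the two tables.

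For general $v,v'$, we recurse along the two addresses. If the nodes lie in A-callees, we finish as for roots. If they lie in B-callees, we map the result through the tables. Two nodes of one grouping at the same depth are equal exactly when $J(v,v')$ contains only pairs of the form $(e,e)$.

*Part 2.* If $\ell=0$, or if the window is the whole grouping, the answer is immediate. Otherwise, let the type be $X\to YZ$, and let $v$ have depth $t$. If the window lies on one side of depth $|Y|$, descend one step and recurse. If it does not, compute $R(v,|Y|-t)$ in the A-callee. For each middle vertex in this list, with B-callee $B$, compute $R(r_B,t+\ell-|Y|)$. Concatenate the results in order, and delete repetitions using Part 1.

The calls that start at $v$ form one chain. Every other call starts at the root of a grouping, and its window either is the whole grouping or ends where the original window ends. The subtrees that strictly contain this endpoint lie on one path of the parse tree. Hence, with memoization, there are $O(s)$ nontrivial calls.

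Each computed list either consists of exits of one grouping or, by Lemma 2.2, embeds in $R(v,\ell)$. We may therefore stop when a list has more than $\max(s,K)$ entries. ∎

Consequently, $T(v,\ell_1,\ell_2)$ is computable in time polynomial in $s$ and the lengths of $R(v,\ell_1)$ and $R(v,\ell_1+\ell_2)$.

The next lemma identifies a view, provided that the view is known to be in the library. It uses the idea of a duel from string matching [16].

**Lemma 3.3 (Screening).** *There is a polynomial-time test that takes a node $w$ and a grouping $g$ of type $X$, and behaves as follows. It passes if $\langle w,|X|\rangle=g$. It fails if $\langle w,|X|\rangle$ is any other grouping of type $X$ in the library.*

*Proof.* For each other grouping $g'$ of type $X$, run the following duel. The test passes if all duels pass.

If $|X|=1$, compute the view and compare it with $g$. If $X\to YZ$, fail if $R(w,|Y|)$ or $R(w,|X|)$ has more than $s$ entries, or if $T(w,|Y|,|Z|)$ differs from the table of $g$. Otherwise, pass if $g$ and $g'$ have different tables.

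If their tables agree, then $g$ and $g'$ have two corresponding callees that differ. Continue the duel with one such pair. For A-callees, use the node $w$. For B-callees number $a$, use entry $a$ of $R(w,|Y|)$.

A duel has at most $s$ rounds. By Lemma 2.3 and induction, it passes when the view is $g$ and fails when the view is $g'$. ∎

## 4 Overlapping Hierarchies and Finite Automata

### 4.1 A View That Overlaps Itself

In this section, an *automaton* is a complete deterministic finite automaton over $\Sigma$ with a start state $q_0$. Accepting states play no role. We write $Q_t=\{q_0x:x\in\Sigma^t\}$.

**Lemma 4.1 (Self-overlap).** *Let $g$ be a partition of length $L$ with at most $s$ exits. Let $z\in\Sigma^p$, where $p\ge1$ and $(s+1)p\le L$. Suppose that*
$$\langle r_gz,L-p\rangle=\langle r_g,L-p\rangle.$$
*Then there is an automaton such that*

1. *for $|x|=|y|\le L$, we have $q_0x=q_0y$ if and only if $r_gx=r_gy$;*
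2. *$Q_{t+p}=Q_t$ for all $t\ge sp$.*

*Moreover, every layer $t\le L-(s+1)p$ of $g$ has a node from which all exits are reachable.*

*Proof.* By the hypothesis and Lemma 2.2, the rule $\tau(r_gx)=r_gzx$ defines an injection from layer $t$ to layer $t+p$, for each $t\le L-p$. It commutes with reading letters.

Let $\rho=L\bmod p$. The sizes of layers $\rho,\rho+p,\dots,L$ are nondecreasing and lie between 1 and $s$. Among the first $s+1$ of these layers, two consecutive ones have equal size. Hence $\tau$ maps some layer $t_0<sp$ onto layer $t_0+p$. Every later node is reachable from layer $t_0+p$, so $\tau$ maps layer $t$ onto layer $t+p$ whenever $t_0\le t\le L-p$.

Define $\pi(u)=u$ if $u$ has depth less than $t_0+p$, and $\pi(u)=\pi(\tau^{-1}u)$ otherwise. The map $\pi$ is injective on each layer.

The states of the automaton are the nodes of depth less than $t_0+p$. Its start state is $r_g$, and its transition from $u$ on a letter $\sigma$ leads to $\pi(u\sigma)$. Because $\tau$ commutes with letters, $\pi(u\sigma)=\pi(\pi(u)\sigma)$ for all $u$ of depth less than $L$. Thus $q_0x=\pi(r_gx)$ for $|x|\le L$, which proves (1). Also, $Q_{t_0+p}=Q_{t_0}$, which proves (2).

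For the last statement, let $m=\lceil t/p\rceil$. Then $L-mp\ge t_0$, so $\tau^m$ maps layer $L-mp$ onto layer $L$. Every exit is therefore reachable from $r_gz^m$, and hence from the node reached by the length-$t$ prefix of $z^m$. ∎

For states $q,q'$, write $q\approx_m q'$ if
$$qx=qy\iff q'x=q'y\qquad\text{whenever }|x|=|y|\le m.$$
Write $q\approx q'$ if this holds for every $m$. The relation $\approx$ is an equivalence relation, and $q\approx q'$ implies $qx\approx q'x$.

**Lemma 4.2.** *Let $S,S'$ be sets of at most $s$ states, each closed under reading words of length $p$. If $q\in S$, $q'\in S'$, and $q\approx_{s^4p}q'$, then $q\approx q'$.*

*Proof.* Suppose not, and take a shortest violating pair $x,y$. Its length exceeds $s^4p$. Let $x_j,y_j$ be the prefixes of length $jp$. Two of the quadruples $(qx_j,qy_j,q'x_j,q'y_j)$, for $0\le j\le s^4$, coincide. Deleting the intervening segment from both words leaves the four final states unchanged and gives a shorter violating pair. ∎

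### 4.2 Most Overlaps Are Redundant

**Definition 4.3.** A *claim* is a tuple $(h,X,i,\lambda)$ with the following components.

- The *host* $h$ is a grouping, and $X$ is a type.
- The *offset* $i$ satisfies $0\le i\le |h|-|X|$, and layer $i$ of $h$ has at most $s$ nodes.
- The map $\lambda$ labels *every* node of that layer with a library grouping of type $X$.

The claim is true if $\langle w,|X|\rangle=\lambda(w)$ for every node $w$ of the layer.

A set of claims *holds* if all of its members are true. To *refute* a set is to report, correctly, that it does not hold. Two sets are *equivalent* if both hold or neither does.

**Theorem 4.4 (Pruning).** *Let $\mathcal B$ be a set of claims with the same host $h$ and the same type $X$, and let $L=|X|$. Suppose that their offsets are distinct and lie in an interval of length $L$. In time polynomial in $s$ and $|\mathcal B|$, one can refute $\mathcal B$ or find an equivalent subset of size $O(s^{10})$.*

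*Proof.* Let $N=2s^4$. Divide the interval into $N$ parts of length $L/N$. It suffices to keep $O(s^6)$ claims from each part, so we assume that the offsets are $i_1<\dots<i_M$, with $i_M-i_1\le L/N$. If $M\le s$, keep every claim.

Write $\lambda(w)$ for the label of any node $w$ in these layers. Screen each $w$ against $\lambda(w)$, and refute if a test fails. By Lemma 3.3, we now have the following fact.

> (S) If $\langle w,L\rangle$ is a library grouping of type $X$, then $\langle w,L\rangle=\lambda(w)$.

*Step 1: Early offsets.* For $1\le j\le M-s$, let
$$\theta_j=i_j+(s+1)(i_{j+s}-i_j).$$
Choose $e$ to minimize $\theta_e$, and put $\theta=\theta_e$. Call an offset *early* if it is less than $\theta$, and *late* otherwise. Keep all claims with early offsets. These offsets include $i_e,\dots,i_{e+s}$.

The inequality $\theta\le\theta_j$ gives
$$\theta-i_{j+s}\le\frac{s}{s+1}(\theta-i_j).$$
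We also have $\theta-i_1\le\theta_1-i_1\le L\le2^s$, and every early offset is at distance at least 1 from $\theta$. Hence there are $O(s^3)$ early offsets.

*Step 2: Anchors.* An *anchor* is a pair $(v,v')$ of equally labeled nodes in two different layers among $i_e,\dots,i_{e+s}$, such that $v'$ is reachable from $v$. There are at most $s^4$ anchors, and Lemma 3.2 lets us list them.

A path from the root to a late layer meets all $s+1$ of these layers, and there are at most $s$ labels. Therefore:

> (A) Every node in a late layer is reachable from the first node of some anchor.

*Step 3: Late offsets.* Do the following for each anchor $(v,v')$. Let $d$ and $d+p$ be the depths of $v$ and $v'$. Then $1\le p\le L/N$. Because $\theta-i_{e+s}=s(i_{e+s}-i_e)$, every late offset $i$ satisfies
$$sp\le i-d\le L/N.\tag{1}$$

Refute if $R(v,L)$ has more than $s$ entries. Call a node in a late layer *full* if it is reachable from $v$ and every member of $R(v,L)$ is reachable from it. Fullness can be tested by Lemma 3.2.

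If the early claims are true, then $v$ and $v'$ have the same view $g$ of length $L$. By Lemma 2.2, $g$ satisfies the hypothesis of Lemma 4.1, where $z$ is a word leading from $v$ to $v'$. Since $i-d\le L-(s+1)p$, every late layer $i$ then has a full node. So we refute if some late layer has none. Otherwise, we choose a full node $w_i$ in each late layer $i$.

For each label $\gamma$, let $I_\gamma$ be the set of late offsets $i$ with $\lambda(w_i)=\gamma$. If $I_\gamma$ is nonempty, keep its least member $j$ and its greatest member $j'$. Also keep enough further members that the kept differences $i-j$ have the same gcd as all differences $i-j$ with $i\in I_\gamma$. Greedy selection needs $O(s)$ members, because each change of a positive gcd at least halves it.

Over all anchors and labels, we keep $O(s^6)$ claims. This completes the algorithm.

For the rest of the proof, assume that the kept claims are true. Fix an anchor $(v,v')$ and a nonempty set $I_\gamma$ for it. We show that, for each $i\in I_\gamma$, every node of layer $i$ that is reachable from $v$ has a correct label. By (A), this proves all the discarded claims. We may assume that $j<j'$.

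*Step 4: Passing to an automaton.* Take the automaton of Lemma 4.1 for $\langle v,L\rangle$. Say that it is *faithful to $H$* if
$$vx=vy\iff q_0x=q_0y\qquad\text{whenever }|x|=|y|\le H.$$
It is faithful to $L$. For a node $w=vx$ in a late layer $i$, the state $\hat w=q_0x$ is therefore well defined. If the automaton is faithful to $H\ge L$, then
$$wy=wy'\iff\hat wy=\hat wy'\qquad\text{whenever }|y|=|y'|\le H-(i-d).\tag{2}$$

Let $i\in I_\gamma$ be kept. The nodes $w_i$ and $w_j$ both have view $\gamma$. Since $s^4p\le L/2$, equations (1) and (2) give $\hat w_i\approx_{s^4p}\hat w_j$.

By faithfulness, $Q_{i-d}$ and $Q_{j-d}$ have at most $s$ states each. By (1) and Lemma 4.1, both sets are closed under words of length $p$. Lemma 4.2 now gives
$$\hat w_i\approx\hat w_j\qquad\text{for every kept }i\in I_\gamma.\tag{3}$$

*Step 5: The automaton is faithful to $j'-d+L$.* Suppose that it is faithful to $H$, where $L\le H<j'-d+L$. Put $m=H+1-(j'-d)$. Then $m\le L$ and $m\le H-(j-d)$. For $y,y'\in\Sigma^m$,
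$$w_{j'}y=w_{j'}y'\iff w_jy=w_jy'\iff\hat w_jy=\hat w_jy'\iff\hat w_{j'}y=\hat w_{j'}y'.$$
The three steps use the equality of the two views, equation (2), and equation (3), respectively.

Write $w_{j'}=vu$. We have just proved the faithfulness condition for words of length $H+1$ that begin with $u$.

Now take any word $x$ of length $H+1$. Because $w_{j'}$ is full, the length-$L$ prefix of $x$ can be replaced by a word that begins with $u$ and leads from $v$ to the same node. By faithfulness to $L$, the replacement also leads from $q_0$ to the same state. It thus changes neither $vx$ nor $q_0x$. So the automaton is faithful to $H+1$, and the step follows by induction.

*Step 6: The discarded offsets.* Let $V_t$ be the set of $\approx$-classes that meet $Q_t$. For $i\in I_\gamma$, fullness gives
$$Q_t=\{\hat w_iy:|y|=t-(i-d)\}\qquad\text{for all }t\ge L.$$
Together with (3), this shows that $V_{t+(i-j)}=V_t$ for every kept $i\in I_\gamma$ and every $t\ge L$.

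For $t\ge sp$, the set $V_t$ depends only on $t\bmod p$. The integer shifts that preserve this function on $\mathbb Z/p\mathbb Z$ form a group. That group contains the kept differences $i-j$, and hence all multiples of their gcd. By (1), we obtain $V_{i-d}=V_{j-d}$ for *every* $i\in I_\gamma$.

Finally, let $w$ be reachable from $v$ and lie in a layer $i\in I_\gamma$. There is a node $w'$ in layer $j$, reachable from $v$, with $\hat w\approx\hat w'$. By Step 5, equation (2) applies to both nodes for words of length $L$. Thus
$$\langle w,L\rangle=\langle w',L\rangle=\lambda(w'),$$
where the last equality holds because offset $j$ was kept. By (S), the label of $w$ is correct. ∎

## 5 Operations Across Hierarchies

### 5.1 Splitting Claims

Let $h$ have type $W\to YZ$. A window $[i,i+\ell]$ *straddles* $h$ if $i<|Y|<i+\ell$. A claim $(h,X,i,\lambda)$ is *straddling* if $[i,i+|X|]$ straddles $h$. Its *weight* is $|h|+|X|$.

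Two claims with the same host, type, and offset are either identical or contradictory, because distinct groupings of one type are distinct partitions. We always merge identical claims and refute on contradictory ones.

**Lemma 5.1.** *In polynomial time, a claim can be refuted or replaced by an equivalent set of at most $s$ straddling claims of no greater weight.*

*Proof.* If $|X|=1$, check the claim directly. Otherwise, descend until the window straddles the host.

If the window lies in the A-part, the layer is a layer of the A-callee, and the claim moves there. If the window lies in the B-part, the layer is the union of the corresponding layers of the B-callees. Each of those embeds in it by Lemma 2.2, so restricting $\lambda$ gives one claim for each B-callee.

After each round, all hosts have the same type and all offsets are equal. Merging therefore leaves at most $s$ claims. There are at most $s$ rounds. ∎

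**Lemma 5.2 (Suffix against prefix).** *Let $g,h$ be groupings, and let $v$ be a node of $g$ at depth $|g|-\ell$, where $1\le\ell\le|h|$. In polynomial time, the equation $\langle v,\ell\rangle=\langle r_h,\ell\rangle$ can be refuted or replaced by an equivalent set of at most $s$ claims. These claims have host $h$ and types of length at most $\ell$.*

*Proof.* Cover the last $\ell$ variables of $g$ by maximal subtrees of its parse tree. Let their types, from left to right, be $X_1,\dots,X_m$, where $m\le s$. Put $i_0=0$ and $i_j=|X_1|+\dots+|X_j|$.

For $j\ge1$, the first $j$ pieces form a suffix of a single subtree. Descending to that subtree shows that $R(v,i_j)$ consists of exits of one grouping, and so has at most $s$ entries. Moreover, each entry of $R(v,i_{j-1})$ has a library grouping of type $X_j$ as its view of length $|X_j|$. We find that grouping by descending.

Refute if some $R(r_h,i_j)$ has more than $s$ entries, or if
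$$T(v,i_{j-1},|X_j|)\ne T(r_h,i_{j-1},|X_j|)$$
for some $j$. Otherwise, label each entry of $R(r_h,i_{j-1})$ with the grouping found for the corresponding entry of $R(v,i_{j-1})$. The former list is the *whole* of layer $i_{j-1}$ of $h$, so this labeling defines a claim.

By Lemma 2.3 and induction on $j$, the first $j$ claims hold exactly when $\langle v,i_j\rangle=\langle r_h,i_j\rangle$. ∎

**Lemma 5.3 (Splitting).** *Let $g,h$ be groupings, and let $w$ be a node of $h$ such that the window of $\langle w,|g|\rangle$ straddles $h$. In polynomial time, the equation $\langle w,|g|\rangle=g$ can be refuted or replaced by an equivalent set of $O(s^3)$ straddling claims, each of weight less than $|h|+|g|$.*

*Proof.* Write $|g|=\ell_1+\ell_2$, where $\ell_1$ is the distance from $w$ to the middle vertices of $h$. The list $R(w,\ell_1)$ consists of middle vertices, and $R(r_g,|g|)$ consists of exits, so each has at most $s$ entries. Refute if $R(r_g,\ell_1)$ or $R(w,|g|)$ has more than $s$ entries, or if $T(w,\ell_1,\ell_2)\ne T(r_g,\ell_1,\ell_2)$.

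By Lemma 2.3, the following equations remain.

- The first is $\langle w,\ell_1\rangle=\langle r_g,\ell_1\rangle$. It compares a suffix of the A-callee of $h$ with a prefix of $g$.
- For each entry $u$ of $R(r_g,\ell_1)$, there is an equation $\langle u,\ell_2\rangle=\langle r_B,\ell_2\rangle$, where $B$ is the callee at the corresponding entry of $R(w,\ell_1)$. It compares a suffix of $g$ with a prefix of $B$.

Apply Lemma 5.2 to these at most $s+1$ equations. The resulting weights are at most $|g|+\ell_1$ and $|B|+\ell_2$, respectively. Both are less than $|h|+|g|$. Finally, apply Lemma 5.1 to each resulting claim. ∎

### 5.2 Equality Testing

**Theorem 5.4 (Occurrence test).** *Given a library, groupings $g,h$ in it, and a node $w$ of $h$ at depth at most $|h|-|g|$, one can decide in deterministic polynomial time whether $\langle w,|g|\rangle=g$.*

*Proof.* We store straddling claims in *buckets*, one for each pair of a host and a type. All claims in a bucket have the same weight. The following algorithm returns false as soon as any step refutes.

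```text
Occurs(h, w, g):
  if |g| = 1: compute the view and compare it with g
  else:
    descend from (h, w) until the window straddles the host
    split the equation (Lemma 5.3) and store the resulting claims
    while some bucket is nonempty:
      remove all claims from a nonempty bucket of maximum weight
      prune them (Theorem 4.4)
      for each kept claim and each node u in its layer:
        split "the view of u equals its label" (Lemma 5.3)
        store the resulting claims
    return true
```

*Correctness.* The windows in a bucket all straddle the same host, so their offsets lie in an interval no longer than the window length. Theorem 4.4 therefore applies. Each iteration replaces the stored set by an equivalent one, and the empty set holds.

*Running time.* Splitting strictly decreases weight, so a bucket that has been emptied is never refilled. There are at most $s^2$ buckets. Each contributes $O(s^{10})$ kept claims, and each kept claim produces $O(s^4)$ new ones. Thus $O(s^{16})$ claims are created in total, and every step takes polynomial time. ∎

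**Theorem 5.5 (Equality across hierarchies).** *Let $C_1$ and $C_2$ be canonical CFLOBDDs over arbitrary grammars for the same ordered variables. Whether they represent the same function is decidable in deterministic time polynomial in their sizes.*

*Proof.* Rename the symbols so that the grammars are disjoint, and take the union of the two libraries. The functions are equal exactly when the head groupings $h,g$ are equal as partitions and the two value lists agree. The first condition is decided by $\mathrm{Occurs}(h,r_h,g)$. ∎

### 5.3 Changing the Hierarchy

**Theorem 5.6 (Change of hierarchy).** *Let $C$ be the canonical CFLOBDD of $f$ over some grammar, and let $G'$ be another grammar for the same ordered variables. The canonical CFLOBDD $C'$ of $f$ over $G'$ can be computed in deterministic time polynomial in the sizes of $C$, $G'$, and $C'$.*

*Proof.* Let $h$ be the head of $C$. For a node $v$ of $h$ and a symbol $X$ of $G'$, the following procedure returns $\langle v,|X|\rangle$ as a grouping of type $X$.

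```text
Build(v, X):
  for each grouping g of type X built so far:
    if Occurs(h, v, g): return g
  if |X| = 1: compute the view directly
  else, with X -> YZ:
    compute the table T(v, |Y|, |Z|)
    A-callee  := Build(v, Y)
    B-callees := Build(u, Z) for each u in R(v, |Y|)
  store and return the new grouping
```

We call Build on $r_h$ and the start symbol of $G'$, and copy the value list of $C$. A grouping is stored only after its callees. The stored groupings, together with those of $C$, therefore always form a library, and Theorem 5.4 applies. Correctness follows from Definition 3.1.

Every call returns a grouping of $C'$, and each grouping is created once. Hence the number of calls is linear in the size of $C'$. Each list $R(\cdot,\cdot)$ needed for a table corresponds to the exits of a grouping of $C'$, so its length is also bounded in terms of the size of $C'$. We compute it by Lemma 3.2, doubling $K$ until the computation succeeds. ∎

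Theorem 5.6 is useful even when only the standard hierarchy is wanted. Suppose that $f$ has $n=2^j$ variables and that $0<d<n$ is given in binary. Consider the shifted function
$$(x_1,\dots,x_{2n})\mapsto f(x_{d+1},\dots,x_{d+n}).$$
It has an evident CFLOBDD over a grammar that surrounds the hierarchy of $f$ with two ignored blocks, using $O(j)$ more symbols. Its standard CFLOBDD can therefore be computed in time polynomial in the input and the output.

### 5.4 TIDDs and Non-Canonical Diagrams

Following [14], we call a hierarchical machine without the canonicity conditions a *mock-CFLOBDD*. Write $[k]=\{1,\dots,k\}$. In a mock-CFLOBDD with at most $k$ exits per procedure, a procedure of type $X\to\bullet$ is a map $\Sigma\to[k]$. A procedure of type $X\to YZ$ computes
$$xy\mapsto\rho_a(B_a(y)),\qquad a=A(x).$$
Here $A$ has type $Y$, each $B_a$ has type $Z$, and the maps $\rho_a:[k]\to[k]$ are arbitrary. The exits of the head procedure carry values. A TIDD over a grammar is such a machine with one procedure per symbol, whose exits are the states.

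**Corollary 5.7.** *Consider mock-CFLOBDDs, including TIDDs, with at most $k$ exits per procedure. Such a diagram can be converted to the canonical CFLOBDD over its own grammar in time $k^{O(k)}$ times a polynomial in its size. A bound of the same form holds for testing equality of two such diagrams over different grammars with the same variable ordering.*

*Proof.* Working bottom-up, we represent $\kappa\circ P$ by a grouping and a value list, for every procedure $P$ and every map $\kappa:[k]\to[k]$. Leaves are immediate.

For an internal procedure, the functions $(\kappa\circ\rho_a)\circ B_a$ have already been represented, and two of them are equal exactly when their representations coincide. Let $\kappa'(a)$ be the least index that gives the same function as $a$. The grouping for $\kappa'\circ A$ is the required A-callee, and its value list specifies the B-callees in order. Numbering their values by first occurrence gives the table and the new value list. We merge duplicate groupings.

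At the head, we use a map $\kappa$ that identifies exactly the exits with equal values. This proves the first statement. The second follows from Theorem 5.5. ∎

*Discussion.* Linear structure enters the proof through locality. A CFLOBDD chooses each callee according to the prefix already read, so the callee makes exactly the distinctions that matter after that prefix. It is therefore a piece of the function's BDD, much as a symbol of a string grammar derives a substring. A TIDD uses one set of states for every context, and generally makes more distinctions than any one context needs. The factor $k^{O(k)}$ is the cost of restoring locality. We do not prove that this factor is necessary.

## 6 Understanding the Role of the Hierarchy Through Examples

### 6.1 The Anti-Diagonal Function

Let $m\ge2$ be a power of two. Let $\mathit{AD}_m$ test whether the anti-diagonal of an $m\times m$ Boolean matrix, given in row-major order, is zero. Over the perfect binary hierarchy, its CFLOBDD has size $O(m)$ and its TIDD has size $\Omega(2^m)$ [15].

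**Proposition 6.1.** *Over the perfect binary hierarchy, the CFLOBDD of $\mathit{AD}_m$ has size $\Omega(m)$. Over another grammar for the same ordering, both its CFLOBDD and a TIDD for it have size $O(\log m)$.*

*Proof.* *Lower bound.* In the perfect hierarchy, each row is a subtree. After an all-zero prefix, the view of a row distinguishes exactly the value of its anti-diagonal entry. That entry has a different position in each row, which gives $m$ distinct groupings.

*Upper bound.* Counting from zero, the tested positions are $m-1,2(m-1),\dots,m(m-1)$. The input thus consists of one ignored variable, then $m$ blocks of length $m-1$ that each end in a tested variable, and then $m-1$ ignored variables. Repeated doubling describes this pattern with $O(\log m)$ symbols, using separate leaf symbols for tested and ignored variables. Two states per symbol record whether a tested variable is 1. Corollary 5.7 then produces at most four groupings per symbol, each of constant size. ∎

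A change of hierarchy can therefore save an exponential factor. In the opposite direction, the example shows that the running time in Theorem 5.6 must depend on the output size.

### 6.2 Compressed Strings

A straight-line program for a binary word $u$ is a grammar whose leaf symbols carry letters. The function $[x=u]$ has a TIDD over that grammar with two states per symbol, which record whether the block matches. Corollary 5.7 with $k=2$ thus recovers the polynomial-time equality test for straight-line programs.

### 6.3 Conjunction Across Hierarchies Is Hard

The following proposition adapts Lohrey's encoding of Subset Sum by compressed words [9].

**Proposition 6.2.** *It is NP-hard to decide whether two Boolean-valued CFLOBDDs, over different grammars with the same variable ordering, have a common satisfying assignment.*

*Proof.* For a binary word $u$, let $f_u(x)=1$ if $x$ contains exactly one 1 and $u$ has a 1 at the same position. Over a straight-line program for $u$, three states suffice: all zero, one permitted 1, and anything else. By Corollary 5.7, the CFLOBDD of $f_u$ is computable in polynomial time.

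Given positive integers $a_1,\dots,a_m$ and a target $t$, put $M=1+t+\sum_i a_i$ and $c_i=2^{i-1}M+a_i$. Define
$$U_0=1,\qquad U_i=U_{i-1}\,0^{\,c_i-|U_{i-1}|}\,U_{i-1}.$$
The exponent is nonnegative because $|U_{i-1}|=1+\sum_{j<i}c_j\le2^{i-1}M$. Let $u$ be $U_m$ padded with zeros to length $2^mM$, and let $u'=(0^t\,1\,0^{M-t-1})^{2^m}$. Both words have straight-line programs of polynomial size.

Counting from zero, the ones of $u$ are at the positions $\sum_{i\in I}c_i$, for $I\subseteq\{1,\dots,m\}$. The ones of $u'$ are at the positions congruent to $t$ modulo $M$. Hence $f_u\wedge f_{u'}$ is satisfiable exactly when some subset of the $a_i$ sums to $t$. ∎

## 7 Related Work

CFLOBDDs, their canonicity, and the pair product are due to Sistla, Chaudhuri, and Reps [14]. The same authors introduced TIDDs and raised the question of what linear structure contributes [15]. Zhi and Reps [17] associate groupings with BDD nodes in order to bound the size of a CFLOBDD. Our views are based on the same correspondence.

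Equality of compressed strings was shown to be in polynomial time by Plandowski [13], by Hirshfeld, Jerrum, and Moller [7], and by Mehlhorn, Sundar, and Uhrig [12]. We take from Plandowski the alternation of splitting and pruning, and the use of gcds of offsets. The additional ingredients here are claims about whole layers, the extraction of an automaton from a self-overlapping view, and the pruning theorem for branching diagrams.

A CFLOBDD is a straight-line tree grammar for its decision tree, with exits as parameters. It is *non-linear* in the terminology of that literature, meaning that a parameter can occur more than once. Busatto, Lohrey, and Maneth [3] show that equality is in polynomial time for linear tree grammars and in PSPACE for non-linear ones. Lohrey's survey [10] leaves the complexity of the non-linear problem open, and the corresponding problem for unordered trees is PSPACE-hard [11]. Theorem 5.5 gives a polynomial bound for the non-linear grammars that are canonical CFLOBDDs, with any number of parameters. It does not settle the problem for all non-linear tree grammars.

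The closest results in knowledge compilation concern the Tree Decision Diagrams of Capelli et al. [4]. Berkholz, Micun, and Razgon [1], and de Colnet and Szeider [5], show that these can be moved to another variable tree in time polynomial in the input and the output. The latter authors also treat an algebraic generalization. Their algorithms may reorder the variables, which ours do not. However, their diagrams list every variable, so applying those algorithms to a CFLOBDD requires an exponential expansion. Likewise, the identity test of Lagarde, Limaye, and Srinivasan [8] for sums of circuits with fixed parse trees is polynomial in the degree, which here would be the number of variables.

## 8 Conclusion

This paper asked whether a CFLOBDD is tied to the hierarchy in which it was built. For a fixed variable ordering, it is not. Canonical CFLOBDDs over unrelated grammars can be compared in deterministic polynomial time, and converted in time polynomial in the input and the output, even when they have exponentially many variables. Linear structure makes each grouping an exact piece of a BDD, and pieces that overlap at many offsets must come from finite automata.

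Our polynomial bound is large, and we have not implemented the algorithms. We also leave two questions unanswered: whether TIDDs with unboundedly many states per symbol admit a deterministic polynomial-time equality test across grammars, and how to find a good grammar for a given function.
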